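# Exact sampling can cost as much as Rejection Sampling even when Metropolis-Hastings converges rapidly

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A posterior distribution is typically specified as $\pi=\text{const}\cdot l\cdot p$, where the prior $p$ is easy to handle and the work is dominated by evaluations of the likelihood $l$. Rejection Sampling (RS) with the best envelope uses on average $w_1=\max_i \pi_i/p_i$ evaluations per sample, and its samples are independent and exactly from $\pi$. The Metropolis-Hastings (MH) algorithm of Hastings (1970) gives approximate samples. Its error decreases like $\lambda_1^n$, with $\lambda_1$ the second largest eigenvalue of the chain.

Hegstad and Omre (n.d.) compare the two algorithms when the proposals are drawn independently from the prior. Then $\lambda_1=1-1/w_1$, see Liu (1996). They argue that anyone able to bound $\lambda_1$ might as well use RS, and so obtain exact, independent samples.

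With local proposals, however, $1/(1-\lambda_1)$ can be exponentially smaller than $w_1$. This article asks what remains of their conclusion. Given a bound on $\lambda_1$ and a good initial distribution, can some algorithm combine the exactness of RS with the speed of MH? It is shown that in general none can.

The sample space is $\Omega=\{1,\dots,m\}$, the prior is uniform, and $l$ is the indicator of an unknown set $H\subset\Omega$. Hence $\pi$ is uniform on $H$ and $w_1=m/|H|$. A lower bound in this case is also a lower bound for any wider class of likelihoods. For a symmetric proposal matrix $Q$ and an initial distribution $\mu$, the MH algorithm is:

Initiate

$$x_0\sim\mu$$

Iterate $n=0,1,2,\dots$

$$y\sim Q(x_n,\cdot),\qquad x_{n+1}=\begin{cases}y&\text{if } l(y)=1\\ x_n&\text{if } l(y)=0.\end{cases}$$

The competing algorithms are unrestricted:

**Definition 1** *A sampling problem consists of $\Omega$, a family $\mathcal H$ of subsets of $\Omega$, a symmetric stochastic matrix $Q$ with $Q(i,i)\ge1/2$, and a distribution $\mu$ whose support lies in every $H\in\mathcal H$. An algorithm knows all of these, but not $H$. It may randomize, compute without limit, and evaluate $l$ at any adaptively chosen states.*

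*It is a $(k,\varepsilon)$-sampler if, for every $H\in\mathcal H$, it returns $k$ states whose joint distribution is within total variation distance $\varepsilon$ of $\pi^{\otimes k}$. Its cost is the maximum over $H\in\mathcal H$ of the expected number of evaluations.*

Exact, independent sampling is the case $\varepsilon=0$, for which $1/\varepsilon$ is read as $\infty$. The letters $c,C$ denote positive absolute constants. One lower bound, Theorem 2, gives two results.

The first is a separation, Corollary 1. There are problems with arbitrarily large $w_1$, and with $\log m$ of order $w_1$, on which $1-\lambda_1\ge c/\log^2w_1$. For every $\varepsilon\in(0,1)$, MH gives *every* state its posterior probability within a factor $1\pm\varepsilon$ after

$$C\log^2 w_1\cdot\log(w_1/\varepsilon)$$

steps. Nevertheless, every exact sampler needs $c\,w_1$ evaluations per sample, even when it produces up to $2^{cw_1}$ independent samples together. Plain RS is thus optimal up to a constant.

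The second is a worst-case comparison, Theorem 3. Consider all problems with at most $m$ states, $w_1\le w$, $1-\lambda_1\ge\gamma$ and $\mu\le w^2\pi$. Suppose that $w$ is large, $m\ge w^6$, $\gamma\le c/\log^2w$ and $0\le\varepsilon\le1/w$. Then the optimal worst-case cost of one sample is

$$\min\left\{w,\ \frac{\log(1/\varepsilon)}{\gamma},\ \frac{\log m}{\gamma}\right\}$$

up to a factor $C\log^2w$. The factor is constant if $\gamma\le w^{-\alpha}$ for a fixed $\alpha>0$. The three terms are the costs of RS, of MH, and of MH with a rare exhaustive correction.

The closest earlier work is Göbel, Liu, Manurangsi and Pappik (2024), who obtain the third term by extending an idea of Jerrum, Valiant and Vazirani (1986). They ask whether exact and approximate sampling can be separated. They also argue informally that $\log m$ is needed under black-box access to the chain, using examples where pointwise convergence is itself slow. Here pointwise convergence from $\mu$ is fast, and all algorithms are covered. The separation concerns likelihood evaluations. It does not settle their question about polynomial running time.

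Other lower bounds restrict the algorithm. Block and Polyanskiy (2023) and Kurennoy, Yarullin and Reid (2026) treat rules which select one of $n$ independent proposals. Chierichetti and Haddadan (2018) treat approximate sampling by local exploration of an unknown graph. The construction below borrows two devices: hiding paths in a known graph, as in Aldous (1983), and giving vertices random names, as in Childs et al. (2003).

The idea of the proof is as follows. In the problem of Section 3, states in $H$ can be found cheaply only by walking from the support of $\mu$. The neighbourhood of a cheap sample therefore contains, on average, about one more starting point than the neighbourhood of a posterior sample. This excess is negligible relative to a large neighbourhood, but an exact sampler must remove it. Section 4 shows that this is expensive.

## 2 Rejection Sampling (RS) and Metropolis-Hastings (MH) algorithms

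The results in this section are known. Let $K$ be the transition matrix of MH on $H$. It is symmetric with diagonal at least $1/2$, so its eigenvalues lie in $[0,1]$.

**Lemma 1** *Suppose that $w_1\le w$, $\lambda_1\le1-\gamma$ and $\mu\le M\pi$ for every $H\in\mathcal H$. Then:*

*(a) RS is a $(k,0)$-sampler with cost at most $kw$.*

*(b) For $0<\varepsilon<1$, MH with $\lceil\gamma^{-1}\log(M/\varepsilon)\rceil$ steps is a $(1,\varepsilon)$-sampler.*

*(c) There is a $(1,0)$-sampler with cost at most $2\gamma^{-1}\log m+2$.*

**Proof.** A draw from the prior lies in $H$ with probability $1/w_1$, which gives (a). Part (b) follows from $\|\mu K^n/\pi-1\|_{L^2(\pi)}\le\sqrt M\lambda_1^n$.

Part (c) is the construction of Göbel et al. (2024). Take $n=\lceil2\gamma^{-1}\log m\rceil$. Since $|K^n(i,j)-1/|H||\le\lambda_1^n\le m^{-2}$, one has $\mu K^n\le(1+1/m)\pi$. With probability $1-1/m$, return $x_n$. Otherwise evaluate $l$ everywhere and sample from the probability distribution $m\{\pi-(1-1/m)\mu K^n\}$. The output has distribution $\pi$, and the cost is at most $n+1$. □

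Note that (b) does not involve the size of the sample space, whereas (c) does.

## 3 Hidden Graph (HG) problem

The parameters are powers of two $q$ and $W$ with $2\le q\le W$, and a large integer $N$. Put

$$b=\log_2W,\qquad r=\left\lceil\frac{\log W}{\log q}\right\rceil,\qquad R_0=\left\lfloor\tfrac18\log_5N\right\rfloor .$$

A *key* is a string in $\{0,1\}^b$, cut into $r$ non-empty blocks. The first block has $q$ possible values, and the others have at most $q$.

**Lemma 2** *For $N\ge C$ there is a 4-regular graph $\mathcal G$ on $V=\{1,\dots,N\}\times\{0,1\}^b$ such that:*

*(a) $\sum_{v}(f(v)-\bar f)^2\le2\sum_{\text{edges }uv}(f(u)-f(v))^2$ for every function $f$ with mean $\bar f$ on $V$.*

*(b) The edges are oriented so that two leave and two enter each vertex.*

*(c) Distinct vertices in the same group $\{a\}\times\{0,1\}^b$ are at distance greater than $2R_0$.*

**Proof.** A uniformly random 4-regular graph has second largest adjacency eigenvalue at most $2\sqrt3+o(1)<3.5$ with probability tending to one, see Friedman (2008) and Bordenave (2020). This gives (a). Orienting along an Euler circuit gives (b).

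Join two vertices if their distance in $\mathcal G$ is at most $2R_0$. The resulting graph has maximum degree below $5^{2R_0}<N$. By Hajnal and Szemerédi (1970), a graph of maximum degree below $N$ has a proper $N$-colouring whose class sizes differ by at most one. Here all classes then have size $W$, and they are taken as the groups. □

Distances in $\mathcal G$ always ignore the orientation.

**Definition 2** *The graph $\Gamma$ is obtained from $\mathcal G$ as follows. Its vertices are termed cells, and its edges are termed links.*

- *Each edge $e$ from $u$ to $v$ is replaced by a path $u,e^1,\dots,e^r,v$. The links $ue^1$ and $e^rv$ have type 1, and the link $e^{j-1}e^j$ has type $j$.*
- *To each $v\in V$ is attached a path $v,v^1,\dots,v^{2r}$ with links of type 0. The cells $v^1,\dots,v^{2r}$ form the spur of $v$, and $v^{2r}$ is its tip.*

*The map $\psi:\Gamma\to V$ sends $v$ and its spur to $v$, and sends the cells $e^j$ to the vertex which $e$ leaves.*

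Each vertex has exactly $\rho=4r+1$ preimages under $\psi$, so $|\Gamma|=\rho NW$. A copy of $\Gamma$ is now hidden in a larger, known graph.

**Definition 3** *The HG problem has the following parts.*

*States: The cell states are the pairs $(x,y)$ with $x\in\Gamma$ and $y$ a key. The entry states of group $a$ are the pairs $(a,z)$, where $z$ consists of the first $j$ blocks, $0\le j<2r$, of a concatenation $sy$ of two keys.*

*Neighbours: The states $(x,y)$ and $(x',y')$ are neighbours if $xx'$ is a link of type $j$ and $y,y'$ agree outside block $j$. For type 0 this means $y=y'$. The states $(a,z)$ and $(a,z')$ are neighbours if $z'$ extends $z$ by one block. Here a full-length pair $(a,sy)$ is read as the cell state $((a,s),y)$.*

*Proposal and initial distribution: $Q$ moves to each neighbour with probability $1/(10q)$ and otherwise stays. The distribution $\mu$ is uniform on the $N$ states $(a,\emptyset)$.*

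*Hidden parameter: $\omega=(\sigma,\kappa,\tau)$ consists of $\sigma_a\in\{0,1\}^b$ for each group, a key $\kappa(v)$ for each $v\in V$, and a first-block value $\tau_e$ for each edge of $\mathcal G$. The vertex $(a,\sigma_a)$ is the entrance of group $a$, and $\tau_e$ is the toll of $e$. With subscripts on $\kappa$ denoting blocks, and $e$ going from $u$ to $v$, put*

$$\kappa(v^j)=\kappa(v),\qquad \kappa(e^j)=\big(\tau_e,\kappa_2(v),\dots,\kappa_j(v),\kappa_{j+1}(u),\dots,\kappa_r(u)\big).$$

*Likelihood: $H(\omega)$ consists of the states $(x,\kappa(x))$ with $x$ not on the spur of an entrance, and the entry states $(a,z)$ with $z$ a prefix of the concatenation $\sigma_a\kappa(a,\sigma_a)$.*

A state has at most $4q+2\le5q$ neighbours, so $Q$ is as required in Definition 1. Each group has fewer than $W^2$ entry states. Hence

$$\rho NW^2\le m\le(\rho+1)NW^2. \tag{1}$$

**Lemma 3** *For every $\omega$, the neighbour graph restricted to $H(\omega)$ is isomorphic to $\Gamma$. Under the isomorphism, $K$ crosses each link with probability $1/(10q)$, and $\mu$ is uniform on the tips of the entrances.*

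**Proof.** Send the $j$th cell on the spur of the entrance $(a,\sigma_a)$ to the entry state of group $a$ in $H(\omega)$ with $2r-j$ blocks. Send every other cell $x$ to $(x,\kappa(x))$. This is a bijection onto $H(\omega)$.

Along a link of type $j$ the keys agree outside block $j$. Hence two cell states in $H(\omega)$ are neighbours exactly when their cells are linked. The entry states of group $a$ in $H(\omega)$ form a path. Only its last state has cell states as neighbours, and these all lie over the entrance. Exactly one of them belongs to $H(\omega)$. □

The chain is thus the same for all $\omega$, up to the names of the states, and only its initial distribution depends on $\sigma$.

**Theorem 1** *Let $\gamma_0=1/(480qr^2)$. For every $\omega$,*

$$W\le w_1\le2W,\qquad \mu\le5rW\pi,\qquad \lambda_1\le1-\gamma_0 .$$

*Let $\zeta=\sqrt{2\log(4m^3/\gamma_0)}$. For all but a fraction $m^{-2}$ of the values of $\sigma$, and for all $\kappa$ and $\tau$,*

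$$\max_{i\in H}\left|\frac{\mu K^n(i)}{\pi_i}-1\right|\le5rW(1+\zeta)\,e^{-\gamma_0n/2}\qquad\text{for all }n\ge0. \tag{2}$$

**Proof.** The first two relations follow from (1) and $|H|=\rho NW$.

(Proof of the eigenvalue bound)
For $f$ on $\Gamma$, let $\mathcal E$ be the sum of $(f(x)-f(x'))^2$ over all links, and let $\bar f$ be the mean of $f$ on $V$. Then

$$\sum_{x\in\Gamma}(f(x)-\bar f)^2\le2\sum_{x\in\Gamma}\big(f(x)-f(\psi(x))\big)^2+2\rho\sum_{v\in V}(f(v)-\bar f)^2 .$$

The paths in Definition 2 share no links. Each has at most $2r$ cells outside $V$, and each such cell $x$ is within $2r$ links of $\psi(x)$ along its path. By the Cauchy-Schwarz inequality, the first sum on the right is at most $4r^2\mathcal E$. By Lemma 2(a) and the same inequality, the second is at most $2(r+1)\mathcal E$. The right side is therefore at most $48r^2\mathcal E$. Since $f^T(I-K)f=\mathcal E/(10q)$, the bound follows.

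(Proof of relation (2))
Let $\sigma$ be uniformly random, and put $\Delta_n(x,x')=K^n(x,x')-1/|\Gamma|$. With $t_a$ the tip of the entrance of group $a$,

$$\frac{\mu K^n(x)}{\pi(x)}-1=\rho W\sum_{a=1}^N\Delta_n(x,t_a). \tag{3}$$

The expectation of (3) is $f_n(x)-1$, where $f_n=K^nf_0$ and $f_0$ is $\rho$ times the indicator of the set of all tips. Divide $\Gamma$ into layers: the set $V$, the cells $v^j$ for each fixed $j$, and the cells $e^j$ for each fixed $j$. By Lemma 2(b), the number of neighbours of a cell in a given layer depends only on its own layer. Hence $f_n$ is constant on layers. Each layer has probability at least $1/\rho$, so

$$\max_x|f_n(x)-1|\le\sqrt\rho\,\|f_n-1\|_{L^2(\pi)}\le\rho e^{-\gamma_0n}.$$

The terms $\Delta_n(x,t_a)$ are independent. The squared lengths of their ranges sum to at most $4\sum_{x'}\Delta_n(x,x')^2\le4e^{-2\gamma_0n}$. By the inequality of Hoeffding (1963), their sum deviates from its mean by more than $\zeta e^{-\gamma_0n/2}$ with probability at most

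$$2\exp(-\zeta^2e^{\gamma_0n}/2)\le2e^{-\zeta^2/2}e^{-\gamma_0n}.$$

Summing over $x$ and $n$ gives at most $4me^{-\zeta^2/2}/\gamma_0=m^{-2}$. Outside this event, (2) holds because $\rho\le5r$. □

A value of $\sigma$ satisfying (2) is termed *regular*. The HG problem is completed by letting $\mathcal H$ consist of the sets $H(\omega)$ with $\sigma$ regular. All conclusions of Theorem 1 then hold for every $H\in\mathcal H$.

## 4 Arbitrary sampling algorithms

Consider any $(k,\varepsilon)$-sampler for the HG problem. Repeated evaluations can be removed. Given its internal randomness, the algorithm is then a decision tree of depth at most $m$, completed arbitrarily on answer sequences where it is undefined. Append $k$ evaluations at its outputs $Z_1,\dots,Z_k$, and let $T$ be the total number of evaluations.

Throughout this section all components of $\omega$ are independent and uniform, with irregular $\sigma$ included. If the original sampler has cost $kL$, then

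$$E\{T\}\le kL+m\cdot m^{-2}+k\le k(L+2). \tag{4}$$

The following bookkeeping serves the analysis only and does not alter the algorithm.

**Definition 4** *Initially no group is touched, and no vertex or edge of $\mathcal G$ is open. An evaluation at an entry state of group $a$, or at a state over a spur in group $a$, first touches group $a$ and opens its entrance. After this, an evaluation at a cell state $(x,y)$ is classified as follows.*

- *If $x$ is a vertex $v$ or lies on its spur, and $v$ is not open, it is a guess. It succeeds if $y=\kappa(v)$, and then $v$ opens.*
- *If $x=e^j$ and neither end of $e$ is open, it is a guess. It succeeds if $y=\kappa(e^j)$, and then $e$ and both its ends open.*
- *If $x=e^j$, some end of $e$ is open and $e$ is not, it is a toll test. It succeeds if the first block of $y$ equals $\tau_e$, and then $e$ and both its ends open.*

*The revealed data are $\sigma_a$ for touched groups, $\kappa(v)$ for open vertices and $\tau_e$ for open edges.*

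A guess has answer $l=1$ exactly when it succeeds, and a failed toll test has answer $l=0$. Every other answer is determined by the data revealed once the evaluation is complete.

Let $G_t$ and $D_t$ be the numbers of successful guesses and successful toll tests among the first $t$ evaluations. The first lemma shows that these grow slowly.

**Lemma 4** *For integers $t\ge0$ and $j\ge1$,*

$$\Pr\{G_t\ge j\}\le\left(\frac{et}{jW}\right)^j,\qquad \Pr\{D_t\ge j\}\le e^{t/W}\left(\frac{et}{jq}\right)^j .$$

**Proof.** Fix the decision tree and a set $J\subset\{1,\dots,t\}$ of size $j$. Consider a modified run in which a guess is declared successful exactly when its time belongs to $J$. Toll tests are answered truthfully, and the true data are revealed whenever something is touched or opened.

This run inspects $\kappa(v)$ only when $v$ opens, and inspects $\tau_e$ only when an end of $e$ is open. At each guess, the key being guessed is therefore uniform given the past of the modified run. So the probability that all times in $J$ carry correct guesses is at most $W^{-j}$.

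If the first $j$ successful guesses of the true run occur at the times $J$, the two runs agree up to $\max J$ and this event occurs. Summing over the at most $(et/j)^j$ sets $J$ proves the first bound.

For the second bound, prescribe both the times $J$ of successful guesses and the times $J'$ of successful toll tests, with $|J'|=j$. The modified run now inspects only revealed data. All the declared successes are therefore correct with probability at most $W^{-|J|}q^{-j}$. If $D_t\ge j$, this happens for some pair: take $J'$ to be the times of the first $j$ successful toll tests, and $J$ the times of the successful guesses before $\max J'$. Summing over all pairs gives at most $(1+1/W)^t\binom tj q^{-j}$. □

Fix an integer $R$ with $1\le R\le R_0$. Let $B(v)$ be the ball of radius $R$ around $v$ in $\mathcal G$. It has at most $\beta=5^R$ vertices, and by Lemma 2(c) it meets each group at most once.

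Assign a vertex $v_i$ to each output. If $Z_i=(x,y)$ is a cell state, let $v_i=\psi(x)$. If $Z_i$ is an entry state, let $v_i$ be the entrance of its group. Output $i$ is *anchored* if $B(v_i)$ contains the entrance of a touched group. Let $A$ be the number of anchored outputs. Let $S$ be the event that all outputs lie in $H$ and that no group meets both $B(v_i)$ and $B(v_{i'})$ for any $i\ne i'$.

The next lemma is the central step. It shows that anchored outputs are expensive for an accurate sampler.

**Lemma 5** *Let $\eta=\beta(3\varepsilon+3m^{-2}+k^2\beta^2/N)$. Then*

$$\Pr\{S^c\}\le\eta,\qquad E\{A\}\le\frac{E\{T\}}W+k\eta .$$

**Proof.** Put $\varepsilon'=\varepsilon+m^{-2}$. The distribution of $(\omega,Z_1,\dots,Z_k)$ is within $\varepsilon'$ of the ideal one, in which the outputs are independent and uniform on $H(\omega)$ given $\omega$. Under the ideal distribution, Lemma 3 shows that $v_1,\dots,v_k$ are independent, uniform on $V$, and *independent of $\omega$*.

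At most $\beta$ groups meet a given ball, and at most $\beta^2W$ vertices have a ball meeting one of these groups. Since $|V|=NW$,

$$\Pr\{S^c\}\le\varepsilon'+k^2\beta^2/N. \tag{5}$$

Now define

$$Y_a(v)=\mathbf 1\{(a,\sigma_a)\in B(v)\}-\frac1W\mathbf 1\{\text{group }a\text{ meets }B(v)\},\qquad F=\sum_{i=1}^k\sum_{a=1}^NY_a(v_i).$$

For fixed $v$, the variable $Y_a(v)$ depends only on $\sigma_a$ and has mean zero. The expectation of $F$ is evaluated in two ways.

First, $F$ has mean zero under the ideal distribution, and $|F|\le k\beta$. Hence

$$E\{F\}\le2k\beta\varepsilon'. \tag{6}$$

Second, the answer to an evaluation which does not touch group $a$ does not involve $\sigma_a$. Fix the decision tree and all components of $\omega$ except $\sigma_a$. If group $a$ is never touched for one value of $\sigma_a$, the run is the same for every value. The vertices $v_i$ are then also the same, because the outputs have been evaluated and so none is an entry state of group $a$. Consequently

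$$E\big\{Y_a(v_i)\,\mathbf 1\{a\text{ is never touched}\}\big\}=0 .$$

Only touched groups thus contribute to $E\{F\}$, and

$$E\{F\}\ge E\{A\}-\frac1WE\Big\{\sum_{i=1}^k\#\{\text{touched groups meeting }B(v_i)\}\Big\}.$$

Each evaluation touches at most one group. The last sum is therefore at most $T$ on $S$, and it is always at most $k\beta$. Together with (5) and (6) this proves the lemma. □

**Theorem 2** *There are absolute constants $c,C_0>0$ such that the following holds. Let $W\ge C_0$, $N\ge C_0$, $0\le\varepsilon\le1/C_0$ and $1\le k\le N^{1/4}$. Then every $(k,\varepsilon)$-sampler for the HG problem has cost at least*

$$c\,k\,\min\{W,\ q\log(1/\varepsilon),\ q\log N\}.$$

**Proof.** Let $R$ be the largest integer with $5^R\le\min\{N^{1/8},\varepsilon^{-1/2}\}$. For $C_0$ large one has $1\le R\le R_0$ and $R\ge c\log\min\{N,1/\varepsilon\}$, and

$$\eta\le3\sqrt\varepsilon+3N^{1/8}m^{-2}+N^{-1/8}\le0.01 .$$

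The first step is to show that

$$k-A\le2G_T+D_T/R\qquad\text{on }S. \tag{7}$$

On $S$ each output has been evaluated and lies in $H$, so each $v_i$ is open. By induction on time, every open vertex is joined to a *source* by a simple path of edges opened by toll tests. A source is the entrance of a touched group or a vertex opened by a guess.

Suppose that output $i$ is not anchored. If the source of $v_i$ lies in $B(v_i)$, it was opened by a guess. Otherwise the first $R$ edges of the path lie in $B(v_i)$. On $S$ the balls are disjoint, and a guess opens at most two vertices. This proves (7).

Let $\theta=10^{-4}$ and $L_0=\min\{W,qR\}$, and suppose that $E\{T\}\le\theta kL_0$. Put $t=\lfloor10\theta kL_0\rfloor$. Markov's inequality gives $\Pr\{T>t\}\le0.1$. Lemma 4 with $j=\lceil k/8\rceil$ gives

$$\Pr\{G_t\ge k/8\}\le(80e\theta)^j<0.03 .$$

With $j=\lceil kR/4\rceil$ one has $t/W\le j$, and Lemma 4 gives

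$$\Pr\{D_t\ge kR/4\}\le(40e^2\theta)^j<0.03 .$$

Since $\Pr\{S^c\}\le0.01$, relation (7) shows that $A\ge k/2$ with probability at least $0.8$. Hence $E\{A\}\ge0.4k$. But Lemma 5 gives $E\{A\}\le(\theta+0.01)k$, a contradiction.

Thus $E\{T\}>\theta kL_0$. By (4) the cost is at least $k(\theta L_0-2)$, which is at least $\theta kL_0/2$ when $C_0$ is large. □

The choice $q=2$ separates exact from approximate sampling.

**Corollary 1** *For every sufficiently large power of two $W$ there is a sampling problem, with $\log m$ of order $W$ and at most ten neighbours per state, such that:*

*(a) $W\le w_1\le2W$ and $1-\lambda_1\ge c/\log^2W$ for every $H\in\mathcal H$.*

*(b) For every $H\in\mathcal H$, every $\varepsilon\in(0,1)$ and every $n\ge C\log^2W\cdot\log(W/\varepsilon)$,*

$$(1-\varepsilon)\pi\le\mu K^n\le(1+\varepsilon)\pi .$$

*(c) For $1\le k\le2^{W/4}$, every algorithm returning $k$ exact, independent samples has cost at least $ckW$, while RS has cost at most $2kW$.*

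**Proof.** Take $q=2$ and $N=2^W$, so that $r=\log_2W$. By (1), $\log m$ is of order $W$, and the coefficient in (2) is at most $W^3$ for large $W$. Parts (a) and (b) follow from Theorem 1. Part (c) follows from Theorem 2 and Lemma 1(a). □

Varying $q$ shows that the three bounds in Lemma 1 together are nearly optimal.

**Theorem 3** *Let $\mathcal C$ be the supremum, over all sampling problems with at most $m$ states, $w_1\le w$, $1-\lambda_1\ge\gamma$ and $\mu\le w^2\pi$, of the least cost of a $(1,\varepsilon)$-sampler. Suppose that*

$$w\ge C,\qquad m\ge w^6,\qquad 0<\gamma\le\frac1{C\log^2w},\qquad 0\le\varepsilon\le\frac1w,$$

*and put $\Lambda=\log\min\{m,1/\varepsilon\}$. Then*

$$c\min\left\{w,\frac{\Lambda}{\gamma\log^2w}\right\}\le\mathcal C\le C\min\left\{w,\frac\Lambda\gamma\right\}.$$

*If moreover $\gamma\le w^{-\alpha}$ with $0<\alpha\le1$, then $\mathcal C\ge c_\alpha\min\{w,\Lambda/\gamma\}$, where $c_\alpha>0$ depends only on $\alpha$.*

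**Proof.** The upper bound is Lemma 1, since $\log(w^2/\varepsilon)\le3\log(1/\varepsilon)$.

For the lower bound, let $W$ be the largest power of two not exceeding $w/2$. Put $N=\lfloor\sqrt m\rfloor$ and $r_*=\log_2W$. Let $q$ be the largest power of two not exceeding $\min\{W,1/(480\gamma r_*^2)\}$. The assumption on $\gamma$ gives $q\ge2$. Hence $r\le r_*$ and $\gamma_0\ge\gamma$.

By (1), the HG problem has at most $6rNW^2\le Nw^3\le m$ states. By Theorem 1 it has $w_1\le w$ and $\mu\le w^2\pi$. Theorem 2 then gives $\mathcal C\ge c\min\{W,q\Lambda\}$. The lower bound follows because $W>w/4$ and $q\ge\min\{W,1/(960\gamma r_*^2)\}$.

For the last statement, use $r_*=\lceil2/\alpha\rceil$ instead. If $w$ is large in terms of $\alpha$, then $q\ge W^{\alpha/2}\ge2$, so again $r\le r_*$ and the same argument applies. For the remaining $w$, the factor $\log^2w$ is bounded in terms of $\alpha$. □

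## 5 Closing remarks

For independent proposals, the identity $1-\lambda_1=1/w_1$ puts RS and MH on the same scale. For general proposals, a known eigenvalue bound does not make exact sampling as cheap as MH, even when MH converges rapidly in relative error at every state. In the worst case, and in the range of Theorem 3, no algorithm improves on the best of the three methods in Lemma 1 by more than a factor $C\log^2w$.

Hegstad and Omre also value RS because its first acceptance signals convergence. Any rule which uses likelihood evaluations to announce a state exactly distributed as $\pi$ is a $(1,0)$-sampler. Corollary 1 therefore applies to all such rules, whether they rest on coupling, regeneration or an adaptive envelope.

The HG problem is constructed for the purpose, and the constants have not been optimized. Two questions remain open here. One is whether the factor $\log^2w$ can be removed, which would include the case of a constant spectral gap. The other is whether a similar separation holds for the proposals used in reservoir characterization, such as autoregressive proposals under a Gaussian prior.

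## References

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability 11*, pp. 403–413.

Block, A. and Y. Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

Bordenave, C. (2020). A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Annales Scientifiques de l'École Normale Supérieure 53*, pp. 1393–1439.

Chierichetti, F. and S. Haddadan (2018). On the complexity of sampling vertices uniformly from a graph. *Proceedings of ICALP 2018*.

Childs, A. M., R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. A. Spielman (2003). Exponential algorithmic speedup by a quantum walk. *Proceedings of STOC 2003*, pp. 59–68.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society 195*(910).

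Göbel, A., J. Liu, P. Manurangsi, and M. Pappik (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

Hajnal, A. and E. Szemerédi (1970). Proof of a conjecture of P. Erdős. In *Combinatorial Theory and its Applications II*, pp. 601–623. North-Holland.

Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika 57*, pp. 97–109.

Hegstad, B. K. and H. Omre (n.d.). A comparison of Rejection Sampling and Metropolis-Hastings algorithm. Department of Mathematical Sciences, Norwegian University of Science and Technology.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, pp. 13–30.

Jerrum, M. R., L. G. Valiant, and V. V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science 43*, pp. 169–188.

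Kurennoy, A., R. Yarullin, and F. Reid (2026). Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing 6*, pp. 113–119.
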